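# Selling Data to a Competitor Can Replicate a Merger

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a firm can achieve by selling consumer data to a competitor when the contract governs nothing but the data. Finitely many independently drawn consumers arrive one at a time in a Hotelling duopoly. Prices lie on a fine grid of positive numbers, and the data-holder prices second. With many consumers and patient firms, we construct a data feed under which, in *every* sequential equilibrium, the firms capture almost the entire surplus of the market. The feed never reacts to prices or sales and keeps one bit hidden. A variant is almost optimal for the firms among all arrangements that harm no consumer in expectation. Finally, the first feed's output almost always agrees with that of a feed whose only equilibrium outcome is competitive.

## 1 Introduction

A firm that sells data to a rival is usually thought to be arming it. Gradwohl and Tennenholtz (2023) showed that the sale can instead benefit both firms. In their Hotelling model, a data-holder reveals the locations of the consumers who favor its rival. The rival then has no use for its uniform price. If it sets that price high, the data-holder extracts the full value of its own customers.

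This stops well short of what a merger would achieve. The rival's customers still pay competitive prices, and the high uniform price is only one of many among which the rival is indifferent. Both limits look unavoidable. A data-holder that sees a monopoly price will undercut it, and information does not seem able to change that.

How far, then, can a sale of data go? Can it deliver its gains without a favorable choice of equilibrium? And could a regulator recognize a harmful sale by examining the data that change hands?

We study these questions when consumers arrive one at a time and data are delivered as a *feed*. A feed is a rule, fixed in advance, that describes each arriving consumer to the data-buyer. Its output may depend on the locations of earlier consumers, but not on any price or purchase. Each consumer appears once, the horizon is finite, and the only payment is a lump sum. Prices are positive multiples of a small monetary unit, and the data-holder sees its rival's price before setting its own.

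Our main result, Theorem 1, is that a feed can replicate a merger. With a small enough unit, enough consumers, and patient enough firms, there is a feed under which almost every consumer buys from her preferred firm and pays almost her full value. This happens in every sequential equilibrium. The result holds for any location distribution with a positive density, whether or not the data-buyer observes the data-holder's prices.

Two forces drive the result. The first is *certification*. On rare occasions the feed overstates a consumer's value for the data-buyer's good by one unit. A sale at the stated value proves that the record was right. If the data-holder undercuts, the data-buyer cannot rule out an error.

The second force is *doubt*. After an error, the feed secretly starts to place a few nearly indifferent consumers among those it reports as favoring the data-holder. A data-buyer who suspects an error cuts its price to that group, simply because doing so is profitable. The data-holder therefore gives up each of its rival's customers in order to keep the data beyond suspicion.

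The same construction gives two further results. Theorem 2 finds, up to an arbitrarily small error, the highest joint profit compatible with leaving every consumer as well off in expectation as under no sharing. It attains that profit in every equilibrium. Proposition 2 shows that the feed of Theorem 1 almost always produces the same output as a feed that forces competitive prices.

**Organization of the paper.** After the related literature, Section 2 presents the model and Section 3 the benchmarks. Section 4 constructs the feed, and Section 5 solves the resulting game. Sections 6 and 7 treat firm-optimal and Pareto-improving sharing, and Section 8 turns to regulation.

**Related literature.** The closest papers are Gradwohl and Tennenholtz (2023), whose market and questions we adopt, and Choe, Cong and Wang (2024), who also show that unilateral sharing softens competition. Both study a single round of pricing. So do Bergemann, Brooks and Morris (2015), who describe what segmentation can do in monopoly. Elliott, Galeotti, Koh and Li (2025) characterize when a designer can induce competing firms to extract all surplus in one round, which requires a condition on the distribution of values. By linking records across consumers, we obtain almost full extraction in every covered Hotelling market, and in every equilibrium. Sugaya and Wolitzky (2026) design disclosure to maximize collusive profit in repeated Bertrand competition. There, information improves a collusive equilibrium that the firms select. Here it removes the competitive equilibria.

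That a small doubt can overturn backward induction is the insight of Kreps and Wilson (1982b) and Milgrom and Roberts (1982). Enforcing early play through a closing phase follows Benoît and Krishna (1985), whose argument uses multiple stage equilibria to make cooperation possible. Weinstein and Yildiz (2016) obtain unique predictions in finitely repeated games without commitment types, by choosing the players' payoff types and beliefs. In our setting, payoffs and the distribution of consumers are fixed. The doubt is produced by the data product alone.

Finally, our work relates to full implementation. Kartik and Tercieux (2012) study the role of hard evidence, which in our model is supplied by a consumer's purchase. Koh, Sanguanmoo and Uzui (2024) use dynamic information to select an equilibrium of a coordination game, with a policy that responds to play. Our feed cannot respond to play.

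## 2 The Model

Firm $A$, the data-buyer, is located at $0$. Firm $B$, the data-holder, is located at $1$. Costs are zero. Consumers $1,\dots,N$ arrive in turn, with locations drawn independently from a distribution $F$ that has a positive density on $[0,1]$. A consumer at $\theta$ values the two goods at
$$v_A=v-t\theta,\qquad v_B=v-t(1-\theta),$$
where $v>2t>0$. She buys the good that gives her higher utility, unless both utilities are negative. Write $x=v_A-v_B=t(1-2\theta)$ and $x^-=\max\{-x,0\}$. She is on *$A$'s side* if $x>0$, and on *$B$'s side* if $x<0$.

Prices belong to $\{\gamma,2\gamma,\dots\}$, up to the first multiple of $\gamma$ that is at least $v$. The unit satisfies $\gamma<\min\{t/2,\,v-2t\}$. Cut $[0,1]$ at every point where $v_A$, $v_B$ or $x$ is a multiple of $\gamma$, and ignore these finitely many points. Call the resulting intervals *classes*, and let $f(c)>0$ be the probability of class $c$. Consumers of one class make the same choice at every pair of prices, so we identify $B$'s data with the class.

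A *feed* produces two outputs at each date, a *record* and a *note*, from finite sets. They are drawn according to a fixed rule that depends only on the current class, past classes, and past outputs. The firms commit to a feed and a lump-sum payment $r$. Each date then proceeds as follows:

1. A consumer arrives. Firm $B$ sees her class and both outputs. Firm $A$ sees the record.
2. Firm $A$ posts a price $p$.
3. Firm $B$ sees $p$ and posts a price $b$.
4. The consumer chooses, and $B$ sees her choice. Firm $A$ sees the note and makes an *observation*.

The observation is any fixed function of $p$, $b$ and the choice that reveals whether $A$ made the sale. It may reveal only this, or it may reveal everything.

Firms discount by $\delta\in(0,1]$. *Average* profit and welfare are discounted sums divided by $\sum_{n=1}^N\delta^{n-1}$, and they exclude $r$. The game is finite with perfect recall, so it has a sequential equilibrium (Kreps and Wilson, 1982a). This is our solution concept.

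Besides the sequence of arrivals, we depart from Gradwohl and Tennenholtz (2023) in two ways. Prices lie on a grid, and $A$ always moves first. In their model, pricing becomes simultaneous when $A$ knows an exact location.

Let $\lfloor y\rfloor_\gamma$ denote $y$ rounded down to a multiple of $\gamma$. Define
$$a(c)=\lfloor v_A\rfloor_\gamma,\qquad m(p,c)=\max\{0,\ \lfloor\min\{v_A,p\}-x\rfloor_\gamma\}.$$
Let $d(c)=\lfloor x\rfloor_\gamma+\gamma$ on $A$'s side and $d(c)=0$ on $B$'s side. Thus $a(c)$ is $A$'s monopoly price and $d(c)$ is its competitive price.

**Lemma 1.**

1. *Firm $B$ sells if and only if $b\le m(p,c)$. Moreover, $m(p,c)=0$ if and only if $p\le d(c)$, in which case $A$ sells.*
2. *If $c$ is on $A$'s side, then $d(c)<t+\gamma$ and $d(c)\le a(c)-\gamma$.*
3. *Every class $c$ on $A$'s side has a neighbor $c'$ with $a(c')=a(c)-\gamma$, $d(c')\le d(c)$, and $m(p,c)\le m(p,c')\le m(p,c)+2\gamma$ for all $p$.*

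**Proof.** The consumer buys from $B$ exactly when $b<v_B$ and $b<p-x$, that is, when $b<\min\{v_A,p\}-x$. Since $v_B>\gamma$, no price achieves this exactly when $p<x+\gamma$, and then $p<v_A$. This proves item 1.

Item 2 follows from $d(c)<x+\gamma$ and $a(c)-d(c)>v_B-2\gamma>0$.

For item 3, shift $c$ to the right by $\gamma/t$. This lowers $v_A$ by $\gamma$, raises $v_B$ by $\gamma$, and lowers $x$ by $2\gamma$. The shifted interval therefore lies in a single class $c'$, which has the stated properties. ∎

Say that $B$ is *myopic* if it earns $m(p,c)$. Any other behavior loses at least $\gamma$ of current profit. Against a myopic $B$, firm $A$ sells exactly when $p\le d(c)$.

## 3 No Data-Sharing and Feeds Without Secrets

Without data, $A$'s best prices against a myopic $B$ maximize $p\Pr[d(c)\ge p]$. Let $p_0$ be the highest of them. Posting $p_0$ at every date, with $B$ myopic, is an equilibrium, and we take it as the no-sharing benchmark. It gives a consumer utility $v_A-p_0$ if $d(c)\ge p_0$. Otherwise it gives her a utility in $[v_A-p_0,\ v_A-p_0+\gamma)$.

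Two constants of the market will recur:
$$q=1-F(1/2),\qquad \omega=\tfrac12\max_{y\ge0}\ y\Pr[x\ge y].$$
Both are positive, and $\omega\le t/2$. Rounding a maximizing $y$ up to the grid gives $A$ a profit of at least $2\omega$. Hence $2\omega\le p_0<t+\gamma$.

Call a feed *memoryless* if its output depends only on the date and the current class. Any segmentation applied consumer by consumer is memoryless. Call a feed *transparent* if each note states the consumer's true class.

**Proposition 1.** *Under any memoryless or transparent feed, there is an equilibrium in which $A$'s price is always below $t+\gamma$. In it, every consumer gets at least $v_A-t-\gamma$, and average joint profit is at most $t+\gamma+\mathbb E[x^-]$.*

**Proof.** In both cases, the distribution of the current class given $A$'s information is determined by the outputs $A$ has seen, whatever the firms have done. Let $B$ be myopic, and let $A$ post the lowest price that maximizes its current revenue. No action affects later play, so this is an equilibrium. By Lemma 1, the price is below $t+\gamma$. The consumer can always accept $A$'s offer, and total surplus is at most $\mathbb E[v_A+x^-]$. ∎

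The profit that such feeds can guarantee therefore does not grow with $v$.

## 4 A Feed with One Hidden Bit

**Constants.** Fix a tolerance $0<\eta<\omega$. Choose integers $R\ge 4v/(q\omega)$ and $L\ge 10vR/\eta$, and let $\varepsilon=\eta/(50vL)$. Assume from now on that
$$N\ge 10vL/\eta,\qquad \delta\ge1-\varepsilon,\qquad \gamma<\varepsilon q\omega/24. \tag{1}$$
In particular, $\gamma<\omega/24$ and $\gamma<\eta/50$.

Fix a class $e$ with $d(e)=\gamma$ and a class $h$ with $\omega\le d(h)<\omega+\gamma$. Set
$$\beta=\min\Big\{\frac{\gamma}{2v},\ \frac{\varepsilon\min_c f(c)}{12}\Big\},\qquad \tau_n=\frac{\beta}{n+1},\qquad \sigma_n=\frac{\gamma\beta\tau_n}{d(h)-\gamma},\qquad \alpha=\frac{\gamma\beta\tau_{L+1}}{v}.$$
The numbers $\tau_n$, $\sigma_n$ and $\alpha$ are all less than $\beta$.

**Inputs.** The construction takes two inputs, which will differ between our two theorems. The first is a cap $\bar p\in\{p_0,\infty\}$. Call $c$ a *top* class if $d(c)\ge\bar p$, and let
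$$\pi(c)=\min\{\max\{d(c),\gamma\},\ \bar p\}.$$
The second is a share $\lambda(c)\in[0,1-2\varepsilon]$ for each class, equal to zero for top classes.

**Blocks.** Divide the dates into blocks of length $L$, and number the dates in a block $n=1,\dots,L$. The last $R$ are *closing* dates and the others are *main* dates. On main dates, let $\lambda_n(c)=\lambda(c)$. On closing dates, let $\lambda_n(c)=1-2\varepsilon$ on $B$'s side and $\lambda_n(c)=0$ on $A$'s side.

The feed starts each block *running*. Once it issues the note "stop," it is *stopped* for the rest of the block. It is also stopped on any dates left over after the last full block. A stopped feed gives class $c$ the record $(\text{stop},\pi(c))$ and the note "stop."

A running feed is *flawed* if some note in the current block has named a wrong class, and *sound* otherwise. This is the hidden bit. The table gives the joint distribution of class and outputs while the feed is running. Here $\mathsf B$ and $\star$ are two special symbols.

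| Row | Probability | Class | Record | Note |
|---|---|---|---|---|
| plain, each $c$ | $(1-\varepsilon-\lambda_n(c))f(c)$, or $f(c)$ if $c$ is top | $c$ | $\pi(c)$ | $c$ |
| test, each $c$ on $A$'s side | $\lambda_n(c)f(c)$ | $c$ or $c'$ | $c$ | $c$ |
| home, each $c$ on $B$'s side | $\lambda_n(c)f(c)$ | $c$ | $\mathsf B$ | $c$ |
| hidden test | $\alpha$ | $h$ or $h'$ | $\mathsf B$ | $h$ |
| probe | $\sigma_n$ | $h$ | $\star$ | stop |
| flawed only | $\beta$ | $e$ | $\mathsf B$ | stop |
| flawed only | $\beta$ | $e$ | $\star$ | stop |
| flawed only, each $c$ on $B$'s side | $\varepsilon f(c)/2$ | $c$ | $\star$ | stop |
| remainder, each $c$ | the rest of $f(c)$ | $c$ | $(\text{stop},\pi(c))$ | stop |

In the test rows, and in the hidden test on main dates, the consumer belongs to the named class with probability $1-\beta$ and to its neighbor with probability $\beta$. We call these rows *fallible*. On closing dates, the hidden test always has class $h$.

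The table is feasible. Top classes occur only in plain rows. Any other class $c$ uses at most $(1-\varepsilon)f(c)+\varepsilon f(c)/2+5\beta<f(c)$ before the remainder. So the class has distribution $f$ after every past, and conditioning the table on the class defines a feed.

Three properties will be used repeatedly.

- The first four kinds of row have the same probabilities whether the feed is sound or flawed. After one of them, the record and note tell $A$ which row occurred.
- Every record that can occur has positive probability in both states.
- At a record $\pi$ or $(\text{stop},\pi)$, the unique best price against a myopic $B$ is $\pi$, in either state. At that price $B$ earns $m(\gamma,c)$.

To check the last property, note that for $\pi=\gamma$ class $e$ has positive probability and no higher price sells. For $\gamma<\pi<\bar p$, every class present has $d(c)=\pi$. For $\pi=p_0=\bar p$, the top classes appear in their original proportions, and $p_0$ is the highest optimal no-sharing price.

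## 5 Doubt and Certification

Fix a sequential equilibrium. We work backward through the blocks, showing that payoffs from the start of a block are the same after every past. When studying one block, we may therefore drop the payoffs from later blocks.

A *history* $H$ is everything $A$ has seen before the current record. Let $\mu(H)$ be $A$'s belief that the feed is flawed. Formally, this is a limit along a subsequence of the perturbed strategies that support the equilibrium.

We use only two properties of beliefs. They put no weight on impossible pasts. They also follow Bayes' rule into any next history that is *reached*, meaning that it has positive probability given $A$'s current belief, $A$'s price, and $B$'s strategy. A running history is *certified* if it is impossible for the feed to be flawed there. The first history of each block is certified.

Firm $B$'s *rent* is its continuation payoff minus what it would earn by myopic play if $A$ posted $\gamma$ for the rest of the block. The rent is nonnegative, since $m(p,c)\ge m(\gamma,c)$. It is the value of a best response to $A$'s strategy, so it depends only on $H$ and the state. Write it as $S^0(H)$ when the feed is sound and $S^1(H)$ when it is flawed. Statements about $S^k(H)$ apply whenever state $k$ is possible at $H$.

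Given the row, the class $c$ and the price $p$, define $B$'s *gain* as
$$G=\max_b\ \big\{(\text{profit from } b)-m(p,c)+\delta S^{k'}(H')\big\},$$
where $H'$ and $k'$ are the next history and state. Then $G\ge0$, equilibrium prices attain the maximum, and
$$S^k(H)=\mathbb E\big[m(p,c)-m(\gamma,c)+G\ \big|\ H,k\big]. \tag{2}$$

Backward induction settles stopped histories at once. Firm $B$ is myopic, $A$ posts $\pi$, rents are zero, and $A$'s payoff depends only on the date. It follows that $B$ is myopic, with $G=0$, in every row whose note is "stop."

### 5.1 The value of being trusted

The first lemma says that $B$ values $A$'s trust more when that trust is misplaced. This is what will keep $B$ from restoring trust by signaling. Let $\kappa=\varepsilon q\omega/4$. By (1), $\delta\kappa>3\gamma$.

**Lemma 2.** *Let $H$ be a running history at date $n\le L$.*

1. *At record $\star$, firm $A$'s optimal price is $d(h)$ if $\mu(H)<\tau_n$ and $\gamma$ if $\mu(H)>\tau_n$. At equality, exactly these two prices are optimal.*
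2. *If both states are possible at $H$, then $S^1(H)\ge S^0(H)$. If in addition $\mu(H)<\tau_n$, then $S^1(H)\ge S^0(H)+\kappa$.*

**Proof.** After $\star$ the feed stops, so $A$ maximizes current revenue against a myopic $B$. Up to a common factor, revenue is $\gamma(\sigma_n+\mu\beta)$ at price $\gamma$, it is $p\sigma_n$ for $\gamma<p\le d(h)$, and it is zero at higher prices. Item 1 follows from the definition of $\sigma_n$.

For item 2, use backward induction and compare the terms of (2). In the first four kinds of row, a flawed $B$ can copy the price of a sound $B$. It earns the same profit and arrives at the same history, where by induction its rent is at least as high. The probe contributes equally in both states. The remainder contributes zero, and the flawed-only rows contribute nonnegative amounts.

If $\mu(H)<\tau_n$, then $A$ posts $d(h)$ at $\star$. For every class $c$ on $B$'s side,
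$$m(d(h),c)-m(\gamma,c)=d(h)-\gamma\ge\omega/2. \tag{3}$$
The last of the flawed-only rows then contributes at least $(\varepsilon q/2)(\omega/2)=\kappa$. ∎

### 5.2 Doubt leads to competition

Define $A$'s *competitive plan* as follows. It posts $\pi$ at records $\pi$ and $(\text{stop},\pi)$, posts $d(c)$ at record $c$, and posts $\gamma$ at records $\mathsf B$ and $\star$.

Suppose the feed is running in state $k$ at date $n$, that $A$ follows this plan, and that $B$ is myopic. Let $W_n^k$ be $A$'s continuation payoff, and put $W_n(\mu)=(1-\mu)W_n^0+\mu W_n^1$. Firm $B$ then earns more than $m(\gamma,\cdot)$ only when a test row has the neighboring class, and by at most $2\gamma$. Its rent $\rho_n$ is therefore the same in both states, and
$$0\le\rho_n\le2\gamma\beta L<\gamma.$$

**Lemma 3.** *Let $H$ be a running history at date $n$ with $\mu=\mu(H)\ge\tau_n$. Then $A$'s payoff is $W_n(\mu)$, and $S^0(H)=\rho_n$. If $\mu>\tau_n$, then also $S^1(H)=\rho_n$, firm $A$ follows the competitive plan at this date, and $B$ is myopic.*

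**Proof.** We use backward induction, with all values equal to zero at date $L+1$. Fix one of the first four kinds of row, with named class $c$, and fix any price $p$. We claim that $B$'s gain is $\delta\rho_{n+1}$ in every case. We also claim that every type of $B$ to which $A$ assigns positive probability is myopic, and that every reached history has belief at least $\tau_{n+1}$. For $n=L$ the first two claims are immediate and the third is not needed, so let $n<L$.

*Step 1: the gain at class $c$.* Conditional on the row and on class $c$, the feed is flawed with probability $\mu$. Some observation has positive probability for a flawed $B$ facing $c$, and is at least as likely as for a sound $B$ facing $c$. The neighboring class only adds flawed cases. So the resulting history has belief at least $\mu>\tau_{n+1}$, and by induction both rents there equal $\rho_{n+1}$.

A flawed $B$ that goes there optimally must be myopic, because $G\ge0$ and $\rho_{n+1}<\gamma$. Its gain is thus $\delta\rho_{n+1}$. A sound $B$ can copy it, and by Lemma 2 can do no better than a flawed $B$. So its gain is also $\delta\rho_{n+1}$.

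*Step 2: all reached histories.* Suppose a reached history $H'$ has $\mu(H')\le\tau_{n+1}$. Then a sound $B$ facing $c$ goes there with positive probability. By copying it, a flawed $B$ would gain
$$\delta\rho_{n+1}+\delta\big(S^1(H')-S^0(H')\big).$$
By Step 1, $S^1(H')\le S^0(H')$. Lemma 2 then forces $\mu(H')=\tau_{n+1}$ and $S^1(H')=S^0(H')$. By induction, both equal $\rho_{n+1}$.

So every reached history has belief at least $\tau_{n+1}$ and rents equal to $\rho_{n+1}<\gamma$. Every type with positive probability is therefore myopic and gains $\delta\rho_{n+1}$. In a fallible row this includes a flawed $B$ facing $c'$. A previously sound $B$ facing $c'$ has the same decision problem. The claims follow.

*Step 3: firm $A$'s price.* By induction and the linearity of $W_{n+1}$, firm $A$'s expected continuation payoff does not depend on $p$. So $A$ maximizes current revenue against a myopic $B$.

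- At record $c$, a price above $d(c)$ sells nothing. A price below it earns at most $d(c)-\gamma<(1-\beta)d(c)$. So $A$ posts $d(c)$.
- At record $\mathsf B$, the price $\gamma$ earns at least $\gamma\mu\beta$, up to a common factor. A higher price sells only in the hidden test, and earns at most $\alpha v<\gamma\mu\beta$. So $A$ posts $\gamma$.
- At record $\star$, Lemma 2 shows that $\gamma$ is optimal, and uniquely so if $\mu>\tau_n$.
- At every other record, $A$ posts $\pi$.

Thus $A$'s payoff is $W_n(\mu)$, and (2) gives the rents. When $\mu=\tau_n$, firm $A$ may post $d(h)$ at $\star$. This does not affect $S^0(H)$, since a sound feed has class $h$ there and $m(d(h),h)=0$. ∎

### 5.3 Certification leads to monopoly prices

**Lemma 4.** *At every certified history at date $n$, the following hold.*

1. *Firm $A$ posts $\pi$ at records $\pi$ and $(\text{stop},\pi)$, posts $a(c)$ at record $c$, and posts $d(h)$ at $\star$. At $\mathsf B$ it posts $a(h)$ on main dates and $d(h)$ on closing dates.*
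2. *At these prices, $B$ lets $A$ sell when a fallible row has the named class, and is myopic otherwise. The next history is certified if the note names the true class, and has belief $1$ if it names a wrong one.*
3. *Firm $A$'s payoff $V_n$ and firm $B$'s rent $S_n^*$ depend on neither the history nor the equilibrium. Moreover, $V_n\ge W_n^0$.*

**Proof.** We again use backward induction.

*Step 1: firm $B$'s stake.* Let $n$ be a main date. At each later certified history, the next one is certified with probability at least $(1-\varepsilon)(1-\beta)\ge1-2\varepsilon$. Firm $B$ never earns less than $m(\gamma,c)$ along the way, since it concedes only consumers on $A$'s side. On each closing date, the home rows have probability $(1-2\varepsilon)q$ and add at least $\omega/2$, by (3). Rents at all other histories are nonnegative. Hence
$$\delta S_{n+1}^*\ \ge\ R\,\big(\delta(1-2\varepsilon)\big)^L\,\frac{q\omega}{2}\ \ge\ R\,(1-3\varepsilon L)\,\frac{q\omega}{2}\ \ge\ v. \tag{4}$$

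*Step 2: rows that are not fallible.* In these rows the next history is certified or stopped, whatever the firms do. So $B$ is myopic, and $A$'s price does not affect its continuation payoff. In a home row, $A$ sells nothing at any price.

Lemma 2 and the properties in Section 4 now give $A$'s prices at $\star$, $\pi$ and $(\text{stop},\pi)$. At $\mathsf B$ on a closing date, the only potential customer has class $h$, so $A$ posts $d(h)$.

*Step 3: fallible rows.* Fix a fallible row with named class $c$, and fix any price $p$. Call an observation *conclusive* if no price of $B$ could produce it with class $c'$. A conclusive observation leads to a certified history.

We claim that every reached history $H'$ that follows an inconclusive observation has $\mu(H')\ge\tau_{n+1}$.

The beliefs at reached histories average to $\beta$. So a $B$ facing $c'$ goes with positive probability to a history with belief at least $\beta>\tau_{n+1}$. By Lemma 3, its gain is at most $\delta\rho_{n+1}<\gamma$.

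Now suppose $\mu(H')<\tau_{n+1}$. Then a $B$ facing $c$ goes to $H'$ optimally, with nonnegative gain. A $B$ facing $c'$ can produce the same observation with at least the same current profit. Indeed, if the first sells, the second can sell at the same price. If the first does not sell, it earns nothing, and the observation is available to the second because it is inconclusive. By Lemmas 1 and 2, the gain of a $B$ facing $c'$ is then at least $\delta\kappa-2\gamma>\gamma$. This contradiction proves the claim.

Lemma 3 therefore applies after every reached inconclusive observation. Since $V_{n+1}\ge W^0_{n+1}$, firm $A$'s expected continuation payoff is at most
$$(1-\beta)V_{n+1}+\beta W_{n+1}^1. \tag{5}$$
If $p>a(c)$, its current revenue is zero. If $p<a(c)$, its current revenue is at most $a(c)-\gamma<(1-\beta)a(c)$.

Finally, let $p=a(c)$. Class $c'$ cannot buy from $A$ at this price, so a sale by $A$ is conclusive. Facing $c$, firm $B$ can concede by posting its highest price. By (4), this yields current profit plus discounted rent of at least $v$.

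Undercutting instead produces an inconclusive observation. If $B$ undercut with positive probability, the claim and Lemma 3 would limit the same sum to $v_B+\rho_{n+1}<v-t/2+\gamma<v$. So $B$ concedes. A failure to sell then has belief $1$, and a $B$ facing $c'$ is myopic because $\rho_{n+1}<\gamma$.

At $p=a(c)$, then, $A$ earns $(1-\beta)a(c)$ now and attains the bound (5). So $a(c)$ is its unique best price in this row. This gives the price at record $c$. It also gives the price $a(h)$ at $\mathsf B$ on main dates, since $A$'s payoff in the home rows does not depend on its price.

*Step 4: payoffs.* The behavior just derived determines both payoffs. In each row, $A$'s expected revenue is at least its revenue under the competitive plan. For fallible rows this follows from $(1-\beta)a(c)>a(c)-\gamma\ge d(c)$. By induction its continuation payoff is also at least as high, so $V_n\ge W_n^0$. ∎

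Applying Lemma 4 to the first date of a block completes the induction over blocks. All sequential equilibria thus give the same payoffs.

For later use, note that the history at any given date of a full block is certified with probability at least $1-2\varepsilon L$. Closing dates and leftover dates carry at most a share $R/L+L/N$ of the discount weights. Define
$$\chi=\frac RL+\frac LN+5\varepsilon L\ \le\ \frac{3\eta}{10v}. \tag{6}$$

## 6 Firm-Optimal Data-Sharing

A merged firm with $B$'s data would sell each consumer her preferred good at her full value. Its profit per consumer would be $\Sigma_A+\Sigma_B$, where
$$\Sigma_A=\int_0^{1/2}v_A\,dF,\qquad \Sigma_B=\int_{1/2}^1v_B\,dF.$$
This is the entire surplus, so no arrangement can yield more.

**Theorem 1.** *Fix $F$, $v>2t$ and $\eta>0$. There are $\gamma_0>0$, $N_0$ and $\delta_0<1$ with the following property. For all $\gamma<\gamma_0$, $N\ge N_0$ and $\delta\in[\delta_0,1]$, there is a feed under which, in every sequential equilibrium, $A$'s average profit is at least $\Sigma_A-\eta$ and $B$'s is at least $\Sigma_B-\eta$. In particular, average consumer welfare is at most $2\eta$. The same feed works for every observation function of $A$.*

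**Proof.** We may assume $\eta<\omega$. Take the thresholds from (1), and use the feed of Section 4 with $\bar p=\infty$ and $\lambda\equiv1-2\varepsilon$.

Call a date *regular* if it is a main date, the history is certified, and a test or home row occurs with a true note. At a certified main date, the last condition has probability at least $(1-2\varepsilon)(1-\beta)\ge1-3\varepsilon$, conditional on any class. So, conditional on the consumer's location, regular dates have expected weight at least $1-\chi$.

By Lemma 4, on a regular date a consumer on $A$'s side buys from $A$ at $a(c)>v_A-\gamma$. A consumer on $B$'s side is offered $a(h)$ by $A$. Since $x>\omega-\gamma$ on class $h$,
$$a(h)>v-\frac t2+\frac{\omega-\gamma}{2}-\gamma>v-\frac t2.$$
This exceeds her value for $A$'s good. So $B$ sells to her at $\lfloor v_B\rfloor_\gamma>v_B-\gamma$.

Profits at other dates are nonnegative. Each firm $i$ therefore earns at least $\Sigma_i-\gamma-\chi v>\Sigma_i-\eta$. ∎

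Since $\Sigma_A+\Sigma_B=\mathbb E[v_A+x^-]$ and $v_A>t$, joint profit exceeds the no-sharing level once $\eta$ is small. Some payment $r$ then makes both firms strictly prefer the feed.

**Example 1.** Let $F$ be uniform, and take the limit as $\gamma$ and $\eta$ vanish. Without sharing, profits are $t/8$ for $A$ and $9t/16$ for $B$. The firm-optimal mechanism of Gradwohl and Tennenholtz (2023) gives $t/4$ and $v/2-t/8$ in its best equilibrium. Theorem 1 gives *each* firm $v/2-t/8$ in every equilibrium. Both firms gain even when $r=0$.

## 7 Pareto-Improving Data-Sharing

Suppose now that no consumer may lose, in expectation, relative to no sharing. Each consumer must then receive at least $v_A-p_0$. Total surplus is at most $\mathbb E[v_A+x^-]$, so average joint profit cannot exceed
$$J=p_0+\mathbb E[x^-].$$
This bound applies to any arrangement, including a merger. A feed comes arbitrarily close to it.

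**Theorem 2.** *Fix $F$, $v>2t$ and $\eta>0$. For all sufficiently small $\gamma$, sufficiently large $N$, and $\delta$ sufficiently close to $1$, there is a feed under which the following hold in every sequential equilibrium. At every date and location, the consumer's expected utility is at least her no-sharing utility. Average joint profit is at least $J-\eta$.*

**Proof.** Assume $\eta<\omega$ and (1), and let $\xi=\eta/4$. Use the feed of Section 4 with $\bar p=p_0$ and
$$\lambda(c)=\frac{\max\{0,\ p_0-\xi-\pi(c)\}}{a(c)+\gamma-\pi(c)}.$$
Since $a(c)+\gamma>v-t>p_0$, we have $1-\lambda(c)\ge\xi/v\ge2\varepsilon$, as the construction requires.

*Consumers.* On the equilibrium path, every history is certified, is stopped, or has belief $1$. Lemmas 3 and 4 therefore give $A$'s prices. A consumer who is offered $p$ gets at least $\max\{v_A-p,0\}$. There are three cases.

1. A top class always faces $p_0$, exactly as under no sharing.
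2. Suppose $c$ is not top and $\pi(c)\ge p_0-\xi$. Then $c$ is on $A$'s side and $\lambda(c)=0$. It is not $e$, $h$ or $h'$, because $d(h)<2\omega-\xi\le p_0-\xi$. It is not the neighbor of a tested class, because $d$ does not increase from a class to its neighbor. So $c$ always faces $\pi(c)\le p_0-\gamma$.
3. Suppose $\pi(c)<p_0-\xi$, and condition on class $c$. On a main date, the test or home row naming $c$ has probability at most $\lambda(c)$, and there $v_A$ minus her utility is at most $a(c)+\gamma$. On a closing date, the home row has a price of at most $d(h)<p_0-\xi$. The other rows with a price different from $\pi(c)$ have probability at most $\varepsilon$. So at every date, $v_A$ minus her expected utility is at most $p_0-\xi+\varepsilon v\le p_0-\gamma$.

In cases 2 and 3 she gets at least $v_A-p_0+\gamma$, which exceeds her no-sharing utility.

*Firms.* Consider a certified main date. A top class pays $p_0$. Any other class pays at least $\pi(c)+x^--\gamma$ in its plain row. In its test or home row with a true note, it pays at least $a(c)+x^--\gamma$, as in the proof of Theorem 1. Its expected payment is therefore at least
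$$x^-+\pi(c)+\lambda(c)\big(a(c)+\gamma-\pi(c)\big)-2\gamma-2\varepsilon v\ \ge\ x^-+p_0-\xi-2\gamma-2\varepsilon v.$$
Certified main dates have expected weight at least $1-\chi$, and $J\le v$. So average joint profit is at least $J-\xi-2\gamma-2\varepsilon v-\chi v>J-\eta$. ∎

Under no sharing, $B$ serves the consumers with $0<x<\omega$, and joint profit is at most $J-\mathbb E[x\,\mathbf 1\{0<x<\omega\}]$. For small $\eta$, some payment $r$ therefore makes the feed strictly better for both firms.

**Example 2.** Let $F$ be uniform, and take the same limit as before. Joint profit is $22t/32$ without sharing and $23t/32$ under the Pareto-improving mechanism of Gradwohl and Tennenholtz (2023). Theorem 2 gives $24t/32$, which doubles the firms' gain. Their mechanism protects each consumer with certainty, whereas ours protects her in expectation over the feed's draws.

## 8 Regulating the Feed

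A regulator might try to judge a data sale by checking what the buyer is told and how accurate it is. The next result shows that nearly identical data can have opposite effects.

**Proposition 2.** *Fix $\eta<\omega$ and assume (1). There is a memoryless, transparent feed under which, in every sequential equilibrium, each consumer buys from her preferred firm at a price within $\gamma$ of $|x|$. Its record and note agree with those of the feed in Theorem 1 on all but an expected fraction $\eta/v$ of the dates.*

**Proof.** Let the note always state the class. Let the record state the class on $A$'s side and be $\mathsf B$ on $B$'s side, except that class $e$ receives the record $\mathsf B$ with probability $\varepsilon$.

By backward induction, continuation payoffs do not depend on the history, so $B$ is myopic. Firm $A$'s unique best price is $d(c)$ at record $c$ and $\gamma$ at record $\mathsf B$. Consumers on $A$'s side pay $d(c)$, and those on $B$'s side pay $m(\gamma,c)$. Both are within $\gamma$ of $|x|$.

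The two feeds agree on every regular date, apart from the exception for class $e$. The bound (6) also holds with equal weights on all dates. So the expected fraction of disagreements is at most $\chi+\varepsilon<\eta/v$. ∎

Proposition 1 points to a rule of a different kind. A regulator can require that each record depend only on the consumer it describes, or that each consumer's true class be disclosed after her purchase. Either requirement restores an equilibrium in which $A$'s prices stay below $t+\gamma$. Neither is guaranteed to eliminate other equilibria.

## 9 Conclusion

In a long but finite Hotelling market, a contract that governs only data can give two competitors almost the profit of a merger, in every sequential equilibrium. It does so by making the interpretation of later records depend on whether earlier ones were correct. The same device almost attains the highest joint profit that leaves no consumer worse off in expectation.

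These results describe what data contracts can do in principle. The horizon we need is long, and some of the data-buyer's strict incentives rest on very rare events. The proof also uses the positive price grid, the order of moves, commitment to the feed, and the data-holder's ignorance of who will arrive next. We leave open whether the conclusion survives simultaneous pricing or consumer opt-in.
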